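# Sparse regression beyond the first Boolean relaxation: tight bounds for hierarchies and semidefinite lifts

Claude

*Autonomous unpublished manuscript*

**Abstract** Pilanci, Wainwright and El Ghaoui recast cardinality-constrained regression as a Boolean program and asked how quickly its relaxations improve with their level in a hierarchy. We answer this question for their Gaussian ensemble, with $n$ samples, $k$ nonzero coefficients of equal magnitude and a fixed noise level, when the dimension $d$ exceeds a large power of $n$. For positive noise and $n\ge Ck\log d$, we determine up to constants the first exact level of the Lasserre hierarchy, for all ridge parameters outside two windows of constant relative width. Under light regularization this level has order $1+k^2\log(d)/n$. The lower bounds apply to every semidefinite relaxation of comparable size whose constraints do not depend on the design. When $n$ and the ridge parameter are proportional to $k\log d$, and $\log k\ll\log d\ll k$, no such relaxation of size $e^{o(k)}$ improves on the first-order Boolean relaxation to leading order. No complexity assumption is used.

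**Keywords** Sparsity · Convex relaxation · Lasserre hierarchy · Semidefinite lifts · Random designs

**Mathematics Subject Classification** 90C22 · 90C09 · 62J07 · 68Q17

## 1 Introduction

Many fast methods find a good sparse regression vector, but proving that no better one exists is a different task. Pilanci, Wainwright and El Ghaoui [18] approached it by writing sparse ridge regression as the minimization of a convex function of Boolean variables. Relaxing these variables to the unit interval gives a lower bound, and sometimes a certificate of optimality. This construction now underlies exact solvers [4] and a sequence of stronger semidefinite programs (SDPs) [1,6,9,12]. The paper [18] closes by asking how much is gained by climbing a standard hierarchy, such as that of Lasserre [16].

For Gaussian designs, Cifuentes and Li [6] show that the gap of a polynomial-size SDP vanishes once $n\gg k^2\log d$. Ding et al. [8] give low-degree evidence that certifying the related restricted isometry property takes time roughly $\exp(k^2/n)$. Sum-of-squares lower bounds of degree $d^{\varepsilon}$ are known for sparse principal components [19]. None of these results shows which level best subset selection requires, or rules out a better SDP outside the hierarchy.

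The main contribution of this paper is to settle both questions in the high-dimensional regime $d\ge n^C$, for equal-magnitude coefficients and a fixed noise level. For positive noise and $n\ge Ck\log d$, Theorem 1 gives matching upper and lower bounds on the first exact Lasserre level, apart from two transition windows for the ridge parameter. At sample sizes $n\asymp k\log d$ and under light regularization, this level is linear in $k$. Theorem 2 treats ridge parameters of order $n\asymp k\log d$, with $\log k\ll\log d\ll k$. There the original interval relaxation is asymptotically as strong as any SDP of size $e^{o(k)}$ with design-independent constraints.

Our lower bounds combine several existing ideas. Random restrictions and pseudo-densities were used to bound SDP size by Lee, Raghavendra and Steurer [17]. Kothari and Lin [15] recently obtained exponential bounds for constraint satisfaction problems from matrix factors with controlled Fourier tails; see also [21]. Lemma 1 below is a factorization result of this kind for large alphabets, which we prove from scratch. Truncating a planted density is pseudo-calibration [3], and negatively correlated plantings appear in [2,8]. Our upper bounds use the extrapolation from small submatrices of [8,14].

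The paper is organized as follows. Section 2 defines the relaxations, and Sect. 3 states the main results. Section 4 develops the lower-bound method and applies it below the Lasso threshold. We conclude in Sect. 5, and defer the longer proofs to the Appendix.

## 2 Sparse regression and its semidefinite relaxations

Given $X\in\mathbb R^{n\times d}$ with columns $X_j$, a response $y\in\mathbb R^n$ and a ridge parameter $\rho>0$, consider

$$P^*:=\min_{\|w\|_0\le k}F(w),\qquad F(w):=\|y-Xw\|_2^2+\rho\|w\|_2^2 .$$

As shown in [18], $P^*$ is the minimum of

$$G(u):=\max_{v\in\mathbb R^n}\Big\{2y^Tv-\|v\|_2^2-\frac1\rho\sum_j u_j(X_j^Tv)^2\Big\}\tag{1}$$

over $u\in\{0,1\}^d$ with $\sum_ju_j\le k$. The *interval relaxation* $P_{\rm IR}$ allows $u\in[0,1]^d$. For a set $S$, we write $G(S)$ for the minimum of $F$ over vectors supported on $S$.

The following notion covers many relaxations at once. A *lift of size $N$* assigns to every $k$-sparse vector $w$ an $N\times N$ matrix $A(w)\succeq0$ with $A(w)_{11}=1$. The assignment must not depend on the data. The best bound that the lift certifies is

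$$P_A:=\sup\big\{c:\ \text{for some }Q\succeq0,\ \ F(w)-c=\langle Q,A(w)\rangle\text{ for all $k$-sparse }w\big\}.$$

The certificate $Q$ may depend on $(X,y)$ in any way. Clearly $P_A\le P^*$, and every $c<P_A$ has a certificate.

*Example 1 (Semidefinite programs)* Consider an SDP over $N\times N$ matrices whose feasible set does not depend on the data. Suppose that each $k$-sparse $w$ has a fixed feasible representative $Z(w)$, at which the objective equals $F(w)$. Slater's condition holds after restriction to the span of the ranges of the feasible matrices. By duality, the optimal value is then at most $P_A$ for $A(w)=\operatorname{diag}(1,Z(w))$. This is the usual passage from formulations to factorizations [11,17].

*Example 2 (Lasserre hierarchy)* A *level-$r$ functional* is a linear map $\tilde{\mathbb E}$ on polynomials in $(u,w)$ of degree at most $2r$. It satisfies $\tilde{\mathbb E}1=1$, is nonnegative on squares, and vanishes on multiples of

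$$u_j^2-u_j,\qquad w_j(1-u_j),\qquad \textstyle\sum_ju_j-k .$$

Let $P_r$ be the infimum of $\tilde{\mathbb E}F$ over these functionals, and let $r^*$ be the least $r\ge1$ with $P_r=P^*$. The inequalities $(\tilde{\mathbb E}w_j)^2\le\tilde{\mathbb E}u_j\,\tilde{\mathbb E}w_j^2$ give $P_{\rm IR}\le P_1$. By Example 1, $P_r\le P_A$ for a lift of size at most $(3d)^r$.

*Example 3 (The Boolean SDP)* Corollary 1 of [18] expresses $G(u)\le t$ as a matrix inequality, which does involve the data. Substitute $t=F(w)$, with $w$ supported on $u$. The quadratic form of that matrix at $(v,v_0)$ becomes

$$\|v+v_0(y-Xw)\|_2^2+\rho^{-1}\|\operatorname{diag}(u)X^Tv+v_0\rho w\|_2^2 .$$

A degree-$r$ sum-of-squares certificate for the Boolean SDP therefore becomes a sum of squares of degree $O(r)$ in $(u,w)$. It is thus covered by a lift of size $d^{O(r)}$.

## 3 Main results for the Gaussian ensemble

From now on, $X$ has i.i.d. $N(0,1)$ entries and $y=Xw^*+\epsilon$, with independent noise $\epsilon\sim N(0,\gamma^2I_n)$. The vector $w^*$ has entries $\pm1/\sqrt k$ on a set $S$ of size $k\ge2$, and vanishes elsewhere. We write

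$$\ell:=\log d,\qquad \alpha:=\frac n{k\ell},\qquad \tau:=\frac\rho{k\ell}.$$

### 3.1 The first exact level

**Theorem 1** *Fix $\gamma>0$. There are constants $c,C>0$, depending only on $\gamma$, such that for $d\ge n^C$ and $\alpha\ge C$, each of the following holds with probability at least $1-d^{-c}$.*

*(a) The set $S$ is the unique optimal support, and $r^*\le C(1+k/\alpha)$. If $\tau\ge C\sqrt\alpha$, then $P_{\rm IR}=P^*$.*

*(b) If $\tau$ lies in one of the two ranges below, then $c\,r_0\le r^*\le C(1+r_0)$, where*

$$r_0:=\begin{cases}k/\alpha&\text{if }\tau\le c,\\[2pt] k/(\alpha+\tau^4\log d)&\text{if }C\le\tau\le c\sqrt\alpha.\end{cases}$$

*(c) In either range, if $r_0\ge C$, any given lift of size at most $d^{\,cr_0}$ has $P_A<P^*$. In the first range, moreover, $P_A\le C\tau P^*+n^{-2}$.*

Thus no lift improves on the Lasserre hierarchy by more than a constant factor in the exponent of its size. For small $\tau$ the improvement with the level is abrupt. Up to level $ck^2\log(d)/n$ the hierarchy certifies only an $O(\tau)$ fraction of the optimum, and a constant factor higher it is exact.

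The choice $\rho=\sqrt n$ in Theorem 2 of [18] falls in the first range when $k/\alpha$ is large. At a fixed noise level, the exactness asserted there therefore needs a larger ridge parameter, such as the one in part (a).

The same transition appears in the prediction error.

**Corollary 1** *In the setting of Theorem 1, let $\tau\le c$, and put $\bar w=\tilde{\mathbb E}w$ for an optimal level-$r$ functional. With probability at least $1-d^{-c}$, the error $\|X(\bar w-w^*)\|_2^2/n$ is at least $\gamma^2/8$ if $r\le ck/\alpha$, and at most $C/\alpha$ if $r\ge C(1+k/\alpha)$.*

### 3.2 Optimality of the interval relaxation

When $\alpha$ and $\tau$ are of order one, we can identify the leading constant. For $\phi\in[0,1]$, define

$$\Psi(\phi):=\frac{\tau}{\tau+\alpha(1-\phi)+2\phi}+\frac{\gamma^2\tau}{\tau+2\phi}.$$

Here $\phi$ represents the fraction of the cardinality budget spent outside $S$.

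**Theorem 2** *Fix $\gamma\ge0$. Let $k\to\infty$ with $\log k=o(\log d)$ and $\log d=o(k)$, and suppose that $\alpha$ and $\tau$ converge to positive limits, which we denote by the same letters. Then $P_{\rm IR}/n\to\min_\phi\Psi(\phi)$ in probability. Moreover, for each $\delta>0$ there is $c>0$ such that any sequence of lifts of size at most $e^{ck}$ satisfies*

$$\mathbb P\big[P_A\le P_{\rm IR}+\delta n\big]\to1 .$$

In this regime $G(S)/n\to\Psi(0)$, by Lemma 3 in the Appendix. The function $\Psi$ is convex, so its minimum is below $\Psi(0)$ exactly when $\Psi'(0)<0$, that is, when

$$\alpha<2+2\gamma^2(1+\alpha/\tau)^2 .\tag{2}$$

Under (2), no lift of size $e^{o(k)}$ certifies that $S$ is optimal. If also $\gamma>0$ and $\alpha>C$, then $S$ is in fact optimal by Theorem 1. The integrality gap is then of order $n$, and closing any fixed fraction of it requires size exponential in $k$.

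## 4 Lower bounds via planted columns

Rounding a fractional solution is costly because the selected columns have large components orthogonal to the target, and these components do not cancel. Our key result says that a small lift cannot certify this failure to cancel.

### 4.1 A transfer principle

Let $Z_1,\dots,Z_K$ be independent standard Gaussian vectors in $\mathbb R^n$. For a set $T\subset[K]$ of size $m$, let $\bar Z_T$ be their average over $T$. Let $J$ be an auxiliary random variable with finitely many values, and consider functions

$$f_T(J,Z):=\|\bar Z_T-\mu_T(J)\|_2^2+\beta_T(J).$$

**Theorem 3** *Let $H$ be an integer larger than a universal constant, with $n,m\le H$ and $K=H^{100}$. Suppose that for every $T$ and every $v\in\mathbb R^n$,*

$$\mathbb E_Je^{\langle v,\mu_T\rangle}\le e^{\sigma^2\|v\|_2^2/2},\qquad\|\mu_T\|_2^2\le m\sigma^2,\qquad|\beta_T|\le H,\qquad\mathbb E_J\beta_T\le-1/H .$$

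*Let $s$ be an integer with $1\le s\le m/4$ and $s\kappa\le\log H$, where $\kappa:=n/m^2+m\sigma^4$. Fix matrices $A(T,J)\succeq0$ of order at most $H^s$. Then the probability that some $Q\succeq0$ satisfies*

$$f_T(J,Z)=\langle Q,A(T,J)\rangle\quad\text{for all }T\text{ and all values of }J\tag{3}$$

*is at most $2/H$.*

### 4.2 Consequences for regression

We apply Theorem 3 to vectors that exchange $m$ true features for $m$ irrelevant ones.

**Proposition 1** *For each $\eta\in(0,1/2]$ there are $c,C>0$ with the following property. Assume that $\max\{k,\ell\}\le n$, $d\ge n^C$ and $\rho\le n^2$. For an integer $1\le m\le k$ and a number $0\le t\le n$, put*

$$e:=y-t\Big(1-\frac mk\Big)Xw^*,\qquad b^2:=2(1-\eta)\ell,\qquad a:=\frac{b\|e\|_2}{\rho+mb^2}.$$

*Condition on $(X_S,y)$ with $\|X_S\|_{\rm op}\le3\sqrt n$ and $1\le\|e\|_2\le n$. Let $s$ be an integer with*

$$1\le s\le\frac m4,\qquad s\Big(\frac n{m^2}+\frac{n^2t^4}{k^2a^4m^3}\Big)\le c\,\ell .\tag{4}$$

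*Then any given lift of size at most $d^{cs}$ satisfies, with conditional probability at least $1-d^{-c}$,*

$$P_A\le\frac{\rho\|e\|_2^2}{\rho+mb^2}+\rho t^2\Big(1-\frac mk\Big)+\frac{9nt^2}k+\frac1{n^2}.\tag{5}$$

*Proof* Take $H=\lfloor d^{\eta/200}\rfloor$ and $K=H^{100}$. Let $e_0=e/\|e\|_2$, and let $\Pi$ project onto $e_0^\perp$. For $j\notin S$, write $X_j=b_je_0+Z_j$ with $Z_j=\Pi X_j$.

The number of indices with $b_j\in[b,2b]$ is binomial with mean at least $d^{2\eta/3}$. Except with probability $d^{-c}$, we can therefore select a pool of $K$ such indices. Condition on all $b_j$ and on the columns outside the pool. The vectors $Z_j$ in the pool remain independent standard Gaussians on $e_0^\perp$.

Let $J$ be a uniform $m$-subset of $S$, and let $v_J$ equal $tw^*$ on $S\setminus J$ and zero elsewhere. Put $\delta_J=v_J-\mathbb Ev_J$, so that $y-Xv_J=e-X\delta_J$. The indicators of $J$ are negatively associated [13], so Hoeffding's lemma gives

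$$\mathbb Ee^{\langle v,\delta_J\rangle}\le e^{t^2\|v\|_2^2/(2k)}.$$

Also $\|\delta_J\|_2^2\le mt^2/k$.

For an $m$-subset $T$ of the pool, put $a_T=amb/\sum_{j\in T}b_j\in[a/2,a]$. The vector $w=v_J+a_T1_T$ is $k$-sparse, and

$$F(w)=(a_Tm)^2\|\bar Z_T-\mu_T(J)\|_2^2+\big(\|e\|_2-amb-e_0^TX\delta_J\big)^2+\rho\|v_J\|_2^2+\rho ma_T^2,$$

where $\mu_T(J)=-\Pi X\delta_J/(a_Tm)$. The choice of $a$ gives

$$(\|e\|_2-amb)^2+\rho ma^2=\frac{\rho\|e\|_2^2}{\rho+mb^2}.$$

Let $c_*$ be the right side of (5). The variable $e_0^TX\delta_J$ has mean zero and variance at most $9nt^2/k$. Hence the last three terms of $F(w)$ have mean at most $c_*-n^{-2}$ over $J$.

It follows that $(F(w)-c_*)/(a_Tm)^2$ has the form $f_T$, with $\sigma^2=36nt^2/(ka^2m^2)$. Since $1/(3n^2)\le am\le n$, we have $|\beta_T|\le n^{O(1)}$ and $\mathbb E\beta_T\le-n^{-4}$. All hypotheses of Theorem 3 thus hold when $C$ is large and $c$ is small. Finally, $P_A>c_*$ would imply (3) for the matrices $A(w)/(a_Tm)^2$. □

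The Lasso needs about $2k\log d$ samples to recover the support [20], although fewer suffice information-theoretically when the noise is small [10]. Below this threshold, lifts are no smaller than exhaustive search, up to a constant in the exponent.

**Corollary 2** *Fix $\delta\in(0,1)$ and $\gamma\ge0$. There are $c,C>0$ such that the following holds if $k\ge C$, $d\ge n^C$, $1\le\rho\le n$ and $\max\{k,\ell\}\le n\le(2-\delta)k\log d$. Any given lift of size at most $d^{ck}$ has $P_A<G(S)$ with probability at least $1-d^{-c}$.*

*Proof* Apply Proposition 1 with $\eta=\delta/4$, $m=k$, $t=0$ and $s$ a small multiple of $k$. This gives

$$P_A\le\frac{\rho\|y\|_2^2}{\rho+(2-\delta/2)k\ell}+n^{-2}.$$

On the other hand, $G(S)\ge\rho\|y\|_2^2/(\rho+\|X_S\|_{\rm op}^2)$. With the required probability, $\|y\|_2^2\asymp n$ and, by [7],

$$\|X_S\|_{\rm op}^2\le(\sqrt n+\sqrt k+\sqrt\ell)^2\le\min\{9n,\,(2-3\delta/4)k\ell\}.$$

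The two fractions then differ by at least a constant times $n/(k\ell)\ge1/n$, which exceeds $n^{-2}$. □

## 5 Discussion

For high-dimensional Gaussian designs, the ridge parameter largely decides the cost of a certificate. Heavy regularization makes the interval relaxation exact. Under light regularization, an exact lift must have size $d^{\Omega(k^2\log(d)/n)}$, even at sample sizes where the support is easy to find.

Several questions remain. We have not optimized the exponent in the condition $d\ge n^C$, and our argument says nothing when $d$ is comparable to $n$. Theorem 1 does not locate the level inside its two transition windows. Finally, lifts do not capture arbitrary data-dependent cuts or branching rules, and it would be interesting to know whether these face the same barrier.

## 6 Appendix: Proofs

### 6.1 Proof of Theorem 3

We use the orthogonal decomposition on a finite product probability space $(\Omega^K,\nu^K)$. For a scalar or matrix function $\varphi$, write

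$$\varphi_V=\mathbb E[\varphi\mid x_V],\qquad \varphi^{=U}=\sum_{V\subset U}(-1)^{|U\setminus V|}\varphi_V .$$

The functions $\varphi^{=j}$, $\varphi^{\le j}$ and $\varphi^{>j}$ collect the components with $|U|=j$, $|U|\le j$ and $|U|>j$. We say that $\varphi$ has *degree* at most $j$ if $\varphi^{>j}=0$. Note that for a function of $m$ variables, $\varphi^{\le j}$ is a signed sum of at most $(3m)^j$ functions $\varphi_V$ with $|V|\le j$.

The proof rests on two lemmas.

**Lemma 1** *Let $1<q\le2$ and $p\ge2e$ satisfy $(K|\Omega|)^{q-1}\le e$ and $2\theta p^2\le q-1$. Let $Q$ map $\Omega^K$ to positive semidefinite matrices of order $N$. There are factorizations $Q_T=B_TB_T^{\top}$, with $B_T$ a matrix function of $x_T$, such that for all $s$,*

$$\mathbb E_T\,\mathbb E_x\|B_T^{>s}\|_F^2\le N(e/p)^s\max_x\operatorname{tr}Q(x).$$

*Here $T$ contains each index independently with probability $\theta$.*

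For the second lemma, fix an $m$-set $T$ and define *planted columns*

$$Z_j^*=\mu_T(J)+Z_j-\bar Z_T,\qquad j\in T .$$

Their average is exactly $\mu_T(J)$.

**Lemma 2** *For $j\le m/2$, the joint law of any $j$ planted columns, averaged over $J$, has a density relative to the standard Gaussian law whose second moment is at most $e^{\kappa j^2}$.*

We first complete the proof of the theorem from these lemmas, in three steps.

**Step 1: Normalization and rounding.** Let $\mathcal E$ be the event that (3) is solvable and that all entries of $Z$ lie in $[-H^4,H^4]$. The second condition fails with probability at most $1/H$, so it suffices to show that $\mathbb P[\mathcal E]\le1/H$. Since (3) is a semialgebraic system, we can choose a solution $Q$ measurably on $\mathcal E$. Set $Q=0$ elsewhere.

The hypotheses give $\|\mu_T\|_2^2\le\sqrt{m\log H}\le H$. Hence $|f_T|\le H^{10}$ on the box.

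We rescale the matrices in the manner of [5]. Restrict all of them to the range of $\sum_{T,J}A(T,J)$. Let $\bar A$ maximize the determinant over the convex hull of the $A(T,J)$, and change basis so that $\bar A=I$. First-order optimality gives $\operatorname{tr}A(T,J)\le H^s$. Moreover, $\operatorname{tr}Q=\langle Q,\bar A\rangle\le H^{10}$, because on $\mathcal E$ this is an average of values of the $f_T$.

Let $\Omega$ be the grid of mesh $H^{-20s}$ in $[-H^4,H^4]^n$. Let $x_j\in\Omega$ be the point nearest to $Z_j$, and let $\nu$ be its law. Note that $\log(K|\Omega|)\le H^3$. Replace $Q$ by $\mathbb E[Q\mid x]$, and put $g=\mathbb P[\mathcal E\mid x]$. On the box, rounding changes $f_T$ by at most $H^{6-20s}$. Conditioning (3) on $x_T$ therefore gives

$$\big|\langle Q_T,A(T,J)\rangle-g_T\,f_T(J,x)\big|\le H^{6-20s}.\tag{6}$$

**Step 2: A signed functional.** Fix $T$, and let $x^*$ be the rounded planted columns. Let $L_J$ be their density given $J$, relative to $\nu^T$. Define

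$$\mathcal L_T[\varphi]:=\mathbb E_J\,\mathbb E_x\big[L_J^{\le2s}(x)\,\varphi(J,x)\big].$$

This functional has two properties.

(i) If $\varphi$ has degree at most $2s$ in $x$, then $\mathcal L_T[\varphi]=\mathbb E\,\varphi(J,x^*)$.

(ii) If $\varphi$ has degree at most $j$ and $|\varphi(J,x)|\le\psi(x)$, then $|\mathcal L_T[\varphi]|\le(3H^2)^{\min\{j,2s\}}\|\psi\|_{L^2}$.

Property (i) follows from orthogonality. For (ii), put $i=\min\{j,2s\}$. By orthogonality we may replace $L_J^{\le2s}$ with $L_J^{\le i}$. The marginals of $L_J$ are nonnegative, so $\mathbb E_J|L_J^{\le i}|$ is bounded by a sum of at most $(3m)^i$ averaged marginal densities, each of at most $i$ columns. Rounding cannot increase their $L^2$ norms. By Lemma 2, each norm is at most $e^{\kappa i^2/2}\le H^i$, and Cauchy–Schwarz gives (ii). In particular, the factor in (ii) never exceeds $H^{5s}$.

Rounding moves a planted entry $z$ by at most $H^{-20s}+z^2/H^4$, and $\mathbb Ez^4\le9H^4$. Consequently,

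$$\mathbb E\|\bar x_T^*-\mu_T(J)\|_2^2\le20H^{-3}.$$

Since $f_T$ has degree two, property (i) yields

$$\mathcal L_T[f_T]\le-\frac1{2H}.\tag{7}$$

**Step 3: Evaluating both sides of (6).** Let $T$ now be a uniform $m$-subset of $[K]$.

We begin with $g_Tf_T$. The constant component of $g_T$ is $\mathbb P[\mathcal E]$. A given $j$-set lies in $T$ with probability at most $(m/K)^j$, so $\mathbb E_T\|g_T^{=j}\|_{L^2}^2\le H^{-99j}$. The product $g_T^{=j}f_T$ has degree at most $j+2$. From (7) and (ii), we obtain

$$\mathbb E_T\mathcal L_T[g_Tf_T]\le-\frac{\mathbb P[\mathcal E]}{2H}+\sum_{j\ge1}(3H^2)^{j+2}H^{10-49j}\le-\frac{\mathbb P[\mathcal E]}{2H}+H^{-4}.\tag{8}$$

For the other side, apply Lemma 1 with $\theta=m/K$, $q=1+H^{-3}$ and $p=H^{47}$. By Stirling's formula, its random set has size exactly $m$ with probability at least $1/(e\sqrt m)\ge1/H$. Conditioning on this event gives

$$\mathbb E_T\mathbb E_x\|B_T^{>s}\|_F^2\le H\cdot H^s\cdot H^{-46s}\cdot H^{10}=H^{11-45s}.$$

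Put $R_T=B_T^{\le s}(B_T^{\le s})^{\top}$. This matrix is positive semidefinite at every point and has degree at most $2s$. By (i), $\mathcal L_T[\langle R_T,A(T,J)\rangle]\ge0$.

Pointwise, we have $\|B_T\|_F\le H^5$ and $\|B_T^{\le s}\|_F\le(3m)^sH^5$. It follows that

$$|\langle Q_T-R_T,A(T,J)\rangle|\le H^s\big(\|B_T\|_F+\|B_T^{\le s}\|_F\big)\|B_T^{>s}\|_F\le H^{3s+5}\|B_T^{>s}\|_F .$$

Property (ii) now gives

$$\mathbb E_T\mathcal L_T[\langle Q_T,A(T,J)\rangle]\ge-H^{5s}\,H^{3s+5}\,H^{(11-45s)/2}\ge-H^{-4}.\tag{9}$$

By (6) and (ii), the left sides of (8) and (9) differ by at most $H^{6-15s}\le H^{-4}$. Hence $\mathbb P[\mathcal E]\le6H^{-3}$, as required.

It remains to prove the two lemmas.

*Proof of Lemma 1* We split the proof into three parts.

*(1) An inequality for one variable.* Let $Y\succeq0$ be a random matrix. Put $M=\mathbb EY$ and $V=M-(\mathbb EY^{1/2})^2$, so that $0\preceq V\preceq M$. We claim that

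$$(1-\theta)\operatorname{tr}M^q+\theta\operatorname{tr}\big(M+(p-1)V\big)^q\le\mathbb E\operatorname{tr}Y^q .\tag{10}$$

The function $\operatorname{tr}(\cdot)^q$ is convex, the power $q-1$ is operator monotone, and $M+(p-1)V\preceq pM$. Therefore

$$\operatorname{tr}(M+(p-1)V)^q-\operatorname{tr}M^q\le q(p-1)p^{q-1}\operatorname{tr}(M^{q-1}V)\le2p^2\operatorname{tr}(M^{q-1}V).\tag{11}$$

For $z>0$, we have $z^q\ge z+(q-1)z\log z$ and $z\log z\ge2z-2\sqrt z$. By homogeneity and continuity, all $\lambda,\mu\ge0$ then satisfy

$$\lambda^q-\mu^q-q\mu^{q-1}(\lambda-\mu)\ge(q-1)\mu^{q-1}(\sqrt\lambda-\sqrt\mu)^2 .$$

Apply this to each eigenvalue $\lambda$ of $Y$ and each eigenvalue $\mu$ of $M$. Multiply by the squared inner product of the corresponding unit eigenvectors, sum, and take expectations. The linear term vanishes, leaving

$$\mathbb E\operatorname{tr}Y^q-\operatorname{tr}M^q\ge(q-1)\operatorname{tr}\big(M^{q-1}\,\mathbb E(Y^{1/2}-M^{1/2})^2\big)\ge(q-1)\operatorname{tr}(M^{q-1}V).$$

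The last step uses $\mathbb E(Y^{1/2}-M^{1/2})^2=V+(\mathbb EY^{1/2}-M^{1/2})^2$. Together with (11) and $2\theta p^2\le q-1$, this proves (10).

*(2) Induction on the variables.* Let $\mathcal H=L^2(\Omega,\nu)$. Let $W$ act on $\mathcal H$ as the identity on constants, and as multiplication by $\sqrt p$ on mean-zero functions. Identify an $N\times N'$ matrix function $B(x_T)$ with the operator $v\mapsto B(\cdot)v$ from $\mathbb R^{N'}$ to $\mathbb R^N\otimes\mathcal H^{\otimes T}$. We claim that the factors can be chosen so that

$$\mathbb E_T\operatorname{tr}\Gamma_T^q\le\mathbb E\operatorname{tr}Q^q,\qquad\text{where }\Gamma_T:=W^{\otimes T}B_TB_T^*W^{\otimes T}.\tag{12}$$

We use induction on the number of variables, for all matrix orders simultaneously. With no variables, take $B=Q^{1/2}$. Otherwise write $x=(x_1,x')$, and define $M(x')$ and $V(x')$ as in part (1) by averaging over $x_1$.

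For sets $T$ that omit the index $1$, apply the induction hypothesis to $M$.

For sets that contain it, let $b(x'):\mathbb R^N\to\mathbb R^N\otimes\mathcal H$ send $v$ to the function $x_1\mapsto Q(x_1,x')^{1/2}v$. Apply the induction hypothesis to $Q'=Wbb^*W$, obtaining a factor $B'$ of $Q'_{T\setminus\{1\}}$. Define $B_T(x)$ by evaluating $W^{-1}B'(x')$ at $x_1$. Then $B_TB_T^{\top}=Q_T$, and $W^{\otimes T}B_T=W^{\otimes(T\setminus\{1\})}B'$.

The nonzero eigenvalues of $Q'$ are those of $b^*W^2b=M+(p-1)V$. Combining the two cases gives

$$\mathbb E_T\operatorname{tr}\Gamma_T^q\le\mathbb E_{x'}\big[(1-\theta)\operatorname{tr}M^q+\theta\operatorname{tr}(M+(p-1)V)^q\big],$$

and (10) completes the induction.

*(3) The tail bound.* Let $\Pi_j$ project onto the degree-$j$ part of $\mathbb R^N\otimes\mathcal H^{\otimes T}$. Its rank is at most $N(K|\Omega|)^j$. Hölder's inequality for Schatten norms gives

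$$p^j\,\mathbb E_x\|B_T^{=j}\|_F^2=\operatorname{tr}(\Pi_j\Gamma_T)\le(\operatorname{rank}\Pi_j)^{1-1/q}(\operatorname{tr}\Gamma_T^q)^{1/q}\le Ne^j(\operatorname{tr}\Gamma_T^q)^{1/q}.$$

By (12) and Jensen's inequality, the last factor has mean at most $\max_x\operatorname{tr}Q(x)$. Summing over $j>s$ proves the lemma. □

*Proof of Lemma 2* Put $\omega=j/m\le1/2$. Given $J$, the sum of the $j$ columns divided by $\sqrt j$ has law $N(\sqrt j\,\mu,(1-\omega)I_n)$, where $\mu=\mu_T(J)$. The orthogonal contrasts are independent standard Gaussians. Let $\mu'$ be an independent copy of $\mu$. A Gaussian integral shows that the second moment equals

$$(1-\omega^2)^{-n/2}\;\mathbb E\exp\Big(j\,\frac{2\langle\mu,\mu'\rangle-\omega(\|\mu\|_2^2+\|\mu'\|_2^2)}{2(1-\omega^2)}\Big).$$

The first factor is at most $e^{n\omega^2}$. In the second, drop the negative terms and integrate over $\mu$. Since $\|\mu'\|_2^2\le m\sigma^2$, the result is at most $\exp(\frac89j^2m\sigma^4)$. □

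### 6.2 Proof of Theorem 1 and Corollary 1

Constants in this section may depend on $\gamma$. Let $\hat w$ minimize $F$ over vectors supported on $S$, and put

$$\hat v=y-X\hat w,\qquad \lambda=\frac n{n+\rho},\qquad\Delta=w-\hat w .$$

**Lemma 3** *Let $\log(2k)\le L\le cn/k$ and $\delta=C\sqrt{kL/n}$. With probability at least $1-Ce^{-L}$, the singular values of $X_S$ lie in $(1\pm\delta)\sqrt n$, and*

$$\|\hat w-\lambda w^*\|_\infty\le\frac{\delta\lambda}{\sqrt k},\qquad\|\hat v\|_2^2\in(1\pm\delta)\,n\big(\gamma^2+(1-\lambda)^2\big).$$

*Proof* Put $\eta=\sqrt{(k+L)/n}$. Standard Gaussian bounds [7] give three facts with the stated probability:

- The singular values of $X_S$ are $(1+O(\eta))\sqrt n$.
- The projection of $\epsilon$ on the range of $X_S$ has norm $O(\gamma\eta\sqrt n)$.
- The complementary projection has norm $(1+O(\eta))\gamma\sqrt n$.

Substitute these into $\hat w_S=(X_S^TX_S+\rho I)^{-1}X_S^Ty$ and $\hat v=(I+X_SX_S^T/\rho)^{-1}y$. This gives the claim for $\hat v$, along with $\|\hat w-\lambda w^*\|_2=O(\lambda\eta)$.

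The law of $\hat w-\lambda w^*$ is invariant under orthogonal maps of $\mathbb R^S$ that fix $w^*$. Its component orthogonal to $w^*$ therefore has a uniformly distributed direction. Except with probability $e^{-L}$, that direction has sup-norm $O(\min\{1,\sqrt{L/k}\})$. The claim follows because $\|w^*\|_\infty=k^{-1/2}$ and $(k+L)\min\{k,L\}\le2kL$. □

**Lemma 4** *Let $2\le h\le k$, and let $M$ be a symmetric $d\times d$ matrix whose principal submatrices of order at most $h$ have operator norm at most $\delta$. Let $\zeta$ be either $\Delta$ or $\Delta_{S^c}$, padded with zeros. Every level-$(h+1)$ functional satisfies*

$$|\tilde{\mathbb E}\,\zeta^TM\zeta|\le\frac{9k\delta}h\,\tilde{\mathbb E}\|\zeta\|_2^2 .$$

*Proof* Put $z_j=u_j$ for $j\notin S$ and $z_j=1$ for $j\in S$. For each $i\in S$, add a new index $i'$ with $z_{i'}=u_i$, and extend $M$ and $\zeta$ by zeros. Modulo the constraints, $z$ is Boolean, $\sum_jz_j=2k$, and $\zeta_j=z_j\zeta_j$.

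Let $M^\circ$ be the off-diagonal part of $M$. For a set $U$ of $h$ indices, the polynomial

$$\Big(\prod_{j\in U}z_j\Big)\big(2\delta\|\zeta_U\|_2^2\pm\zeta_U^TM^\circ_{UU}\zeta_U\big)$$

is a sum of squares of degree at most $2h+2$, modulo the constraints. Summing over $U$ and using $\sum_j z_j=2k$ gives

$$2\delta\binom{2k-1}{h-1}\tilde{\mathbb E}\|\zeta\|_2^2\pm\binom{2k-2}{h-2}\tilde{\mathbb E}\,\zeta^TM^\circ\zeta\ge0 .$$

The ratio of the binomial coefficients is at most $4k/h$. The diagonal of $M$ contributes at most $\delta\,\tilde{\mathbb E}\|\zeta\|_2^2$. □

We apply Lemma 4 to $M=Y^TY-pI$, where $Y$ is a standard Gaussian matrix with $p$ rows and at most $d$ columns. By [7] and a union bound, its hypothesis holds with probability at least $1-2/d$ for

$$\delta=C\big(\sqrt{ph\ell}+h\ell\big).\tag{13}$$

**Upper bounds.** Apply Lemma 3 with $L=\ell$. The columns outside $S$ are independent of $\hat v$, so with probability $1-O(1/d)$,

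$$w_0:=\min_{i\in S}|\hat w_i|\ge\frac\lambda{2\sqrt k},\qquad g^2:=\max_{j\notin S}(X_j^T\hat v)^2\le8n\ell\big(\gamma^2+(1-\lambda)^2\big).$$

Recall that $X_S^T\hat v=\rho\hat w_S$. If $\rho w_0>g$, then taking $v=\hat v$ in (1) gives $P_{\rm IR}=G(S)=P^*$. Since $\rho\lambda=n(1-\lambda)$, this condition holds when $\alpha>32(1+\gamma^2(1+\alpha/\tau)^2)$. In particular, it holds for $\alpha\ge C$ and $\tau\ge C\sqrt\alpha$.

For the other cases we use the identity

$$F(w)-G(S)=\|X\Delta\|_2^2+\rho\|\Delta\|_2^2-2\sum_{j\notin S}(X_j^T\hat v)w_j .\tag{14}$$

Suppose that a functional satisfies, for some $\mu_1,\mu_2>0$,

$$\tilde{\mathbb E}\big[\|X\Delta\|_2^2+\rho\|\Delta\|_2^2\big]\ge\mu_1\tilde{\mathbb E}\|\Delta_S\|_2^2+\mu_2\tilde{\mathbb E}\|\Delta_{S^c}\|_2^2,\qquad\mu_1\mu_2w_0^2>g^2 .\tag{15}$$

For $i\in S$, the constraints give $\Delta_i^2=(w_i-\hat w_iu_i)^2+\hat w_i^2(1-u_i)$. For $j\notin S$, expanding the square of $\mu_2w_j-(X_j^T\hat v)u_j$ gives

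$$\tilde{\mathbb E}\big[\mu_2w_j^2-2(X_j^T\hat v)w_j\big]\ge-\frac{g^2}{\mu_2}\tilde{\mathbb E}u_j .$$

Since $\sum_{j\notin S}u_j=\sum_{i\in S}(1-u_i)$, we conclude that

$$\tilde{\mathbb E}F-G(S)\ge\Big(\mu_1w_0^2-\frac{g^2}{\mu_2}\Big)\sum_{j\notin S}\tilde{\mathbb E}u_j\ge0 .\tag{16}$$

Thus a level is exact if all its functionals satisfy (15). Applying (16) to point evaluations also shows that $S$ is the unique optimal support. We now verify (15) in two ways.

First, let $h=\max\{2,\lceil C_1k/\alpha\rceil\}$ with $C_1$ large. Lemma 4 and (13), with $Y=X$, give $\tilde{\mathbb E}\|X\Delta\|_2^2\ge\frac n2\tilde{\mathbb E}\|\Delta\|_2^2$ at level $h+1$. Taking $\mu_1=\mu_2=(n+\rho)/2$, we get $\mu_1\mu_2w_0^2\ge n^2/(16k)>g^2$. This completes part (a).

Second, suppose that $C\le\tau\le\sqrt\alpha$, so that $\lambda\ge1/2$. Let $h=\max\{2,\lceil C_2k/(\tau^4\ell)\rceil\}$. Let $Y$ hold the coordinates of the projection of $X_{S^c}$ in an orthonormal basis of the range of $X_S$. This is a standard Gaussian matrix with $k$ rows. At level $h+1$, Lemma 4 gives

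$$\tilde{\mathbb E}\|Y\Delta_{S^c}\|_2^2\le\Gamma\,\tilde{\mathbb E}\|\Delta_{S^c}\|_2^2,\qquad\Gamma:=C_3k\ell\big(1+\tau^2/\sqrt{C_2}\big),$$

where $C_3$ is universal. Put $\theta=\min\{1,\rho/(2\Gamma)\}$. Projection on the range of $X_S$ yields the inequality of quadratic forms

$$\|X\Delta\|_2^2\ge\theta\big(\tfrac12\|X_S\Delta_S\|_2^2-\|Y\Delta_{S^c}\|_2^2\big).$$

We may therefore take $\mu_1=\theta n/8$ and $\mu_2=\rho/2$, which gives $\mu_1\mu_2w_0^2\ge\theta\tau n\ell/256$. Finally,

$$\theta\tau=\min\Big\{\tau,\ \frac{\tau^2}{2C_3(1+\tau^2/\sqrt{C_2})}\Big\}$$

exceeds any prescribed constant once $C_2$ and $\tau$ are large. So (15) holds, and the better of the two levels gives the upper bound in (b).

**Lower bounds.** We may assume that $r_0$ exceeds a large constant, since $r^*\ge1$. We use Proposition 1 with $\eta=1/2$, so that $b^2=\ell$. With the required probability, $\|y\|_2^2\asymp\|\epsilon\|_2^2\asymp n$ and

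$$P^*=G(S)\ge\|\epsilon\|_2^2-O(k+\ell)\ge n\gamma^2/2 .$$

If $\tau\le c$, take $m=k$ and $t=0$. Condition (4) allows $s\asymp k/\alpha$, and (5) gives

$$P_A\le\tau\|y\|_2^2+n^{-2}\le n\gamma^2/8 .$$

If $C\le\tau\le c\sqrt\alpha$, take $m=\lfloor k/2\rfloor$ and $t=k/(k-m)\le2$. Then $e=\epsilon$ and $a\asymp\tau^{-1}\sqrt{\alpha/k}$. The bracket in (4) has order $\ell(\alpha+\tau^4\ell)/k$, so we may take $s\asymp r_0$. Now (5) gives

$$P^*-P_A\ge n\Big[\frac{c_1}\tau-O\Big(\frac\tau\alpha+\frac1k\Big)\Big]$$

for a constant $c_1>0$. This is positive, because $\tau^2\le c^2\alpha$ and $\tau\le k/r_0$.

This proves (c). The lower bound in (b) follows from Example 2. □

*Proof of Corollary 1* For $r\le ck/\alpha$, the bounds above give $\|y-X\bar w\|_2^2\le P_r\le n\gamma^2/8$ and $\|\epsilon\|_2^2\ge n\gamma^2/2$. The triangle inequality yields the first claim.

For $r\ge C(1+k/\alpha)$, inequality (16) forces $\tilde{\mathbb E}u_j=0$, and hence $\tilde{\mathbb E}w_j=0$, for all $j\notin S$. Then (14) gives $X\bar w=X\hat w$. By Lemma 3, the error is $O(k\ell/n+(1-\lambda)^2)=O(1/\alpha)$. □

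### 6.3 Proof of Theorem 2

We first bound $P_{\rm IR}$ from below, by taking $v=pXw^*+q\epsilon$ in (1) for fixed $p,q\in\mathbb R$. In probability, $y^Tv/n\to p+q\gamma^2$ and $\|v\|_2^2/n\to p^2+q^2\gamma^2$.

Uniformly over $i\in S$, we have $X_i^Tv=pnw_i^*+O(\sqrt{n\log k})$ with probability tending to one. The error term is $o(n/\sqrt k)$, because $\log k=o(\ell)$. Outside $S$, independence gives $\max_j(X_j^Tv)^2\le(2+o(1))\ell\|v\|_2^2$. Therefore

$$\frac{P_{\rm IR}}n\ge2p+2q\gamma^2-p^2-q^2\gamma^2-\frac1\tau\max\big\{\alpha p^2,\ 2(p^2+q^2\gamma^2)\big\}-o(1).$$

Write the maximum as a maximum over convex combinations with weights $1-\phi$ and $\phi$. The resulting expression is concave in $(p,q)$ and linear in $\phi$, and its supremum over $(p,q)$ is $\Psi(\phi)$. The minimax theorem gives $P_{\rm IR}/n\ge\min\Psi-o(1)$ in probability.

For the upper bound, choose $\phi\in(0,1)$ with $\Psi(\phi)\le\min\Psi+\delta/4$, and put

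$$x=\frac{\alpha(1-\phi)}{\tau+\alpha(1-\phi)+2\phi}\in(0,1).$$

Apply Proposition 1 with $m=\lfloor\phi k\rfloor$, $t=x/(1-\phi)$ and a small fixed $\eta$. The condition $d\ge n^C$ holds eventually, and $\|e\|_2^2/n\to(1-x)^2+\gamma^2$. Hence $a\asymp k^{-1/2}$, and the bracket in (4) has order $\ell^2/k$. We may thus take $s\asymp k/\ell$, which tends to infinity and permits lifts of size $e^{ck}$.

The right side of (5), divided by $n$, converges to

$$\big((1-x)^2+\gamma^2\big)\frac\tau{\tau+2(1-\eta)\phi}+\frac{\tau x^2}{\alpha(1-\phi)} .$$

At $\eta=0$ this expression equals $\Psi(\phi)$. For small enough $\eta$, we conclude that $P_A/n\le\min\Psi+\delta/2$ with probability tending to one. Together with the lower bound on $P_{\rm IR}$, this proves the second claim.

Finally, $P_{\rm IR}\le P_1\le P_A$ for a lift of size at most $3d=e^{o(k)}$. Since $\delta$ is arbitrary, $P_{\rm IR}/n\to\min\Psi$. □

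## References

1. Atamtürk, A., Gómez, A.: Rank-one convexification for sparse regression. arXiv:1901.10334 (2019)
2. Bandeira, A.S., Kunisky, D., Wein, A.S.: Computational hardness of certifying bounds on constrained PCA problems. arXiv:1902.07324 (2019)
3. Barak, B., Hopkins, S., Kelner, J., Kothari, P.K., Moitra, A., Potechin, A.: A nearly tight sum-of-squares lower bound for the planted clique problem. SIAM J. Comput. **48**, 687–735 (2019)
4. Bertsimas, D., Van Parys, B.: Sparse high-dimensional regression: exact scalable algorithms and phase transitions. Ann. Stat. **48**, 300–323 (2020)
5. Briët, J., Dadush, D., Pokutta, S.: On the existence of 0/1 polytopes with high semidefinite extension complexity. Math. Program. **153**, 179–199 (2015)
6. Cifuentes, D., Li, Z.: Solving sparsity constrained PCA, regression, and QCQP via the spartrahedron. arXiv:2603.18215 (2026)
7. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. 1. Elsevier, Amsterdam (2001)
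8. Ding, Y., Kunisky, D., Wein, A.S., Bandeira, A.S.: The average-case time complexity of certifying the restricted isometry property. arXiv:2005.11270 (2020)
9. Dong, H.: On the exact recovery of sparse signals via conic relaxations. arXiv:1603.04572 (2016)
10. Gamarnik, D., Zadik, I.: High-dimensional regression with binary coefficients. Estimating squared error and a phase transition. arXiv:1701.04455 (2017)
11. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)
12. Hou, D., Nguyen, T.P.D., Toh, K.-C., Wang, G.: Sparsity-cone SDP relaxations and applications to variable fixing for sparse quadratic programs. arXiv:2606.22894 (2026)
13. Joag-Dev, K., Proschan, F.: Negative association of random variables, with applications. Ann. Stat. **11**, 286–295 (1983)
14. Koiran, P., Zouzias, A.: Hidden cliques and the certification of the restricted isometry property. IEEE Trans. Inf. Theory **60**, 4999–5006 (2014)
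15. Kothari, P.K., Lin, A.D.: Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300 (2026)
16. Lasserre, J.B.: An explicit exact SDP relaxation for nonlinear 0–1 programs. Lecture Notes in Computer Science **2081**, 293–303 (2001)
17. Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: Proceedings of STOC, pp. 567–576 (2015)
18. Pilanci, M., Wainwright, M.J., El Ghaoui, L.: Sparse learning via Boolean relaxations. Math. Program., Ser. B **151**, 63–87 (2015)
19. Potechin, A., Rajendran, G.: Machinery for proving sum-of-squares lower bounds on certification problems. arXiv:2011.04253 (2020)
20. Wainwright, M.J.: Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Trans. Inf. Theory **55**, 2183–2202 (2009)
21. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578 (2026)
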